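# Stratified Regeneration Without Bias: Edge Sums on Large Graphs with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a sum of edge values, each bounded by $B$, in a graph that can be explored only by neighborhood queries from a seed. Teixeira, Kakodkar, Dias, Meira and Ribeiro introduced the Ripple estimator for this problem and proved that it is consistent in an iterated limit of infinitely many random walk tours. We replace that guarantee with finite-sample ones.

First, Ripple is exactly unbiased, even with one tour per stratum. Second, if the first stratum is grown by the walk and the tours are chained, the estimate stays unbiased and has standard deviation at most $\varepsilon B|E|$. On graphs with at most $n$ vertices and spectral gap at least $\delta$, its expected number of queries is
$$O\Big(\min\Big\{n,\ \frac1\varepsilon\sqrt{\frac n\delta}+\frac{\log n}{\delta}\Big\}\Big).$$
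Third, no algorithm, biased or not, improves on this by more than a constant factor. The best earlier worst-case bounds known to us, for counting edges at constant accuracy, grow as $\delta^{-3/4}\sqrt n$ on regular graphs and as $\delta^{-5/6}\sqrt n$ in general.

**Keywords:** Markov chain Monte Carlo, random walk, regeneration, unbiased estimation, query complexity

## 1 Introduction

The problem is the following. Let $G=(V,E)$ be a finite connected simple graph with $n\ge2$ vertices, and let $f\colon E\to\mathbb R$ satisfy $|f|\le B$. Write $\mu(J)=\sum_{uv\in J}f(u,v)$ for $J\subseteq E$. We want to estimate
$$\mu=\mu(E)\tag{1}$$
without knowing $|E|$, in the access model of Avrachenkov et al. (2016) and Teixeira et al. (2020).

**Assumption 1 (Query Model).** One seed vertex is given. A query names the seed or a vertex listed in an earlier answer. It returns the neighbors of that vertex and the values of $f$ on its edges. Answers may be stored, so the cost is the number of distinct vertices queried.

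Random walk tours from a fixed vertex estimate (1) without bias, but one tour can cost as much as reading the graph. The Ripple estimator of Teixeira et al. shortens the tours. It divides $V$ into ordered strata and uses the tours of earlier strata to start those of later ones.

Their main theorem says that Ripple converges almost surely to $\mu$ when the tour counts tend to infinity one after another. For finite counts they bound a conditional bias in terms of the errors made in earlier strata. Their complexity analysis fixes the number of tours, so it leaves open the cost of reaching a prescribed accuracy.

**Contributions.** We show that there is no overall bias, and we determine the cost of accuracy.

- Ripple is exactly unbiased for every admissible stratification and all finite tour counts. We give its variance and a rate of convergence when the counts grow together (Theorem 1).
- With a first stratum chosen by a simple stopping rule, Ripple reaches standard deviation $\varepsilon B|E|$ in a number of steps that scales as $\sqrt{|E|/\delta}/\varepsilon$, plus additive mixing terms (Theorem 2).
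- Our main result is that a variant with chained tours is unbiased and reaches this accuracy with $O(\sqrt{n/\delta}/\varepsilon+\delta^{-1}\log n)$ expected queries, whatever the degrees are (Theorem 3).
- Both terms are necessary for every algorithm, up to the trivial ceiling $n$ (Theorem 4).

All proofs are in the appendices.

## 2 Background and Prior Work

Let $d(v)$ be the degree of $v$ and $d_{\min}$ the minimum degree. Put $\operatorname{vol}(S)=\sum_{v\in S}d(v)$ and $\pi(v)=d(v)/\operatorname{vol}(V)$.

**Definition 1 (Random Walks on $G$).** The simple walk moves to a uniform neighbor and has transition matrix $P_0$. The lazy walk has matrix $P=(I+P_0)/2$, and we set $f(v,v)=0$. The spectral gap $\delta(G)=1-\lambda_2(P_0)$ is the largest number such that every $\varphi\colon V\to\mathbb R$ satisfies
$$\mathcal D(\varphi):=\sum_{uv\in E}(\varphi(u)-\varphi(v))^2\ \ge\ \delta(G)\min_{a\in\mathbb R}\sum_v d(v)(\varphi(v)-a)^2.\tag{2}$$

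This gap is at least the two-sided gap used by Teixeira et al., and it is positive on bipartite graphs. Without information about mixing, no walk-based algorithm can reliably stop in sublinear time (Ben-Hamou et al., 2018). Our accuracy and cost bounds use the following information. Unbiasedness never does.

**Assumption 2 (Mixing Bounds).** We are given $\delta\in(0,1]$ with $\delta\le\delta(G)$, and an integer $\ell\ge1$ with
$$\tfrac12\pi(y)\le P^\ell(x,y)\le\tfrac32\pi(y)\qquad(x,y\in V).\tag{3}$$

**Remark 1.** Given $\delta$ and any $\bar n\ge n$, one may take $\ell=\lceil(2/\delta)\ln(2\bar n^2)\rceil$. The bit length of the vertex names already supplies such an $\bar n$. Given only $\ell$, one may take $\delta=1/\ell$.

### 2.1 Tours and Return Times

We need two forms of Kac's classical formula (see Aldous and Fill, 2014).

**Lemma 1 (Tour Identities).**

(a) Let $\zeta$ be a vertex of a finite connected multigraph, and let $b(v)$ count the edges between $v\ne\zeta$ and $\zeta$. For the simple walk stopped at $\zeta$ and every $x\neq\zeta$,
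$$\sum_v b(v)\,\mathbb E_v[\text{number of visits to }x]=\deg(x).$$
With the same weights, each directed edge out of $x$ is crossed once in expectation.

(b) Let $\emptyset\ne S\subseteq V$ and start the lazy walk with $X_0\sim\pi(\cdot\mid S)$. Let $\tau_K$ be the $K$-th time $i\ge1$ with $X_i\in S$. Then $X_{\tau_K}\sim\pi(\cdot\mid S)$, and every $\psi\colon V^2\to\mathbb R$ satisfies
$$\mathbb E\sum_{i<\tau_K}\psi(X_i,X_{i+1})=\frac K{\pi(S)}\,\mathbb E_\pi\psi(X_0,X_1).$$

### 2.2 Known Costs

Tours from a vertex $x$ have mean length $2|E|/d(x)$. Avrachenkov et al. (2016) shorten them by contracting a set of vertices into a *supernode*.

The strongest worst-case guarantees we know concern $f\equiv1$. By counting intersections of walks, Ben-Hamou et al. (2018) estimate $|E|$ within a constant factor in
$$O\Big(\min\Big\{\delta^{-3/4}\sqrt{|E|/d_{\min}},\ \ \ell+\delta^{-5/6}\sqrt n\Big\}\Big)\tag{4}$$
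steps. They show that these powers of $\delta$ are optimal for algorithms that observe walks from the seed and pay for every step. Assumption 1 also allows an algorithm to choose its queries and reuse the answers. We show that the correct power is then $\delta^{-1/2}$.

## 3 Sequential Stratified Regenerations Are Unbiased

### 3.1 The Estimator

We restate the construction of Teixeira et al. in terms of unnormalized weights.

**Definition 2 (Stratification).** A map $\rho\colon V\to\{1,\dots,R\}$ defines vertex strata $I_r=\rho^{-1}(r)$ and edge strata $J_r=\{uv\in E:\min(\rho(u),\rho(v))=r\}$. Empty vertex strata are omitted. For $r\ge2$, the multigraph $G_r$ consists of the edges meeting $I_r$, with $I_1\cup\dots\cup I_{r-1}$ merged into a vertex $\zeta_r$. The map is *ergodicity preserving* if every $G_r$ is connected.

A *tour* from $v\in I_r$ is the simple walk on $G_r$ from $v$ until it reaches $\zeta_r$. Its reward $F$ is half the sum of $f$ over its steps, omitting the step into $\zeta_r$. For $v\notin I_1$, let $b(v)$ count the neighbors of $v$ in earlier strata, and let $e(v)$ count those in $I_1$.

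**Definition 3 (Ripple Estimate).** For $r=2,\dots,R$ in order, and for $v\in I_r$, put
$$W(v)=e(v)+\sum_{q=2}^{r-1}\frac{D_q}{m_q}\,\#\{\text{visits to $v$ by tours in }\mathcal T_q\},\qquad D_r=\sum_{v\in I_r}W(v).\tag{5}$$
The collection $\mathcal T_r$ consists of $m_r\ge1$ conditionally independent tours, each starting at $v$ with probability $W(v)/D_r$. It is empty if $D_r=0$. The estimate is
$$\hat\mu_{\rm Ripple}=\mu(J_1)+\sum_{r=2}^R\frac{D_r}{m_r}\sum_{X\in\mathcal T_r}F(X).$$

Here $D_r$ is the estimated supernode degree of Teixeira et al. They start a tour by choosing an earlier stratum and then one of the visits recorded there, which gives exactly the law $W/D_r$.

### 3.2 Mean and Variance

For a tour $X$ in stratum $r$, define by downward induction on $r$
$$\Gamma(X)=F(X)+\sum_{j:\ \rho(X_j)>r}h(X_j),\qquad h(v)=\mathbb E_v\Gamma,\qquad h_2(v)=\mathbb E_v\Gamma^2 .$$

**Theorem 1.** Let $\rho$ be ergodicity preserving, and let each $m_r\ge1$ be any function of the tours in earlier strata.

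(a) $\mathbb E\hat\mu_{\rm Ripple}=\mu$.

(b) With the inner sums taken over $v\in I_r$,
$$\operatorname{Var}\hat\mu_{\rm Ripple}=\sum_{r=2}^R\mathbb E\left[\frac{D_r\sum_vW(v)h_2(v)-\big(\sum_vW(v)h(v)\big)^2}{m_r}\right].$$

(c) If all $m_r\ge m$, then $\|\hat\mu_{\rm Ripple}-\mu\|_p\le Cm^{-1/2}$ for every $p\ge2$, where $C$ depends only on $G,\rho,B,p$. A sequence of runs whose $j$-th member has all $m_r\ge j$ converges to $\mu$ almost surely.

Thus the conditional biases bounded by Teixeira et al. average to zero. Part (a) also holds when the recorded visits are thinned to uniform reservoirs of any positive size, as in their implementation. It does not cover their practical rule of choosing $m_r$ from the tours of stratum $r$ itself.

Unbiasedness alone does not make the estimator accurate, even on a rapidly mixing graph.

**Proposition 1.** There are arbitrarily large graphs with $\delta(G)\ge1/28$ on which Ripple, stratified by distance from the seed, needs $\Omega(n)$ tours to estimate $|E|$ within $10\%$ with probability $3/4$.

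## 4 Growing the First Stratum

We now use two strata, $S$ and $V\setminus S$, and choose $S$ from the data. Fix $\varepsilon\in(0,1]$ and put
$$K=\lceil 96/(\delta\varepsilon^2)\rceil .$$
For any $S$, about $K/\pi(S)$ walk steps will give accuracy $\varepsilon$. This cost must be balanced against the cost of building $S$, although $\pi(S)$ is unknown.

### 4.1 The Stopping Rule

**Definition 4 (Late Returns).** Run the lazy walk $Y_0,Y_1,\dots$ from the seed. In *plain growth*, query the vertices that it visits. In *boosted growth*, also query at each step one vertex that has been seen but not queried, if there is one. Let $S_j$ be the set queried up to and including time $j$. A time $j\ge\ell$ is a *late return* if $Y_j\in S_{j-\ell}$. Stop at the $K$-th late return $\sigma$ and set $S=S_\sigma$.

At most $\ell$ visits to any one vertex fail to be late returns, so $\sigma\le K+n\ell$.

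**Lemma 2.** Under Assumption 2, both kinds of growth satisfy $\mathbb E[K/\pi(S)]\le\frac32\mathbb E\sigma$.

In expectation, estimation therefore takes at most a constant times as many steps as growth.

### 4.2 Independent Tours

The first bound is for Ripple itself, whose tours can be sampled in parallel.

**Theorem 2.** Obtain $S$ by boosted growth, and let $d(\zeta)$ be the number of edges leaving $S$. Run Ripple with $I_1=S$, $I_2=V\setminus S$ and $m_2=\lceil K\,d(\zeta)/\operatorname{vol}(S)\rceil$, or output $\mu$ if $S=V$. The estimate is unbiased. Under Assumption 2, its variance is at most $\varepsilon^2B^2|E|^2$, and the expected total number of steps and queries is
$$O\Big(\ell+\frac1\varepsilon\sqrt{\frac{|E|}{d_{\min}\,\delta}}+\frac1{\delta\varepsilon^2}\Big).$$

Apart from the additive terms, this lowers the power $\delta^{-3/4}$ in (4) to $\delta^{-1/2}$ while still paying for every step.

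### 4.3 Chained Tours

On irregular graphs, $|E|/d_{\min}$ can be of order $n^2$. To replace it by $n$, we start each tour where the previous one ended. The tours then form a single walk on $G$, and the number of distinct vertices on this walk can be compared with the number seen during growth.

**Definition 5 (Chained Estimate).** Obtain $S$ by plain growth. Draw $X_0\in S$ with probability $d(X_0)/\operatorname{vol}(S)$, and run a fresh lazy walk until the time $\tau_K$ of Lemma 1(b). Output
$$\hat\mu=\frac{\operatorname{vol}(S)}K\sum_{i<\tau_K}f(X_i,X_{i+1}).$$

**Theorem 3 (Main Theorem).** On every connected graph and from every seed, $\mathbb E\hat\mu=\mu$. Under Assumption 2,
$$\operatorname{Var}\hat\mu\le\varepsilon^2B^2|E|^2,\qquad \mathbb E[\text{queries}]\le C\min\Big\{n,\ \frac1\varepsilon\sqrt{\frac n\delta}+\ell\Big\},$$
where $C$ is an absolute constant.

The proof rests on a counting observation. If a stationary walk of length $T$ sees $s$ vertices on average, then at least half of that average comes from vertices with $\pi(v)\ge s/(2nT)$. The visited set then has mass at least of order $s^2/(nT)$. A second walk of length $T$ meets it at least on the order of $s^2/n$ times, whatever $T$ is. So $s$ of order $\sqrt{nK}$ suffices.

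For constant $\varepsilon$ and $\ell=O(\delta^{-1}\log n)$, the bound is $o(n)$ whenever $1/\delta=o(n/\log n)$. The bound (4) is $o(n)$ only if $1/\delta=o(n^{2/3})$.

If only $\ell$ is known, Remark 1 gives $O(\sqrt{n\ell}/\varepsilon)$ queries. Given a mixing time bound $\ell$, the self-stopping algorithm of Ben-Hamou et al. takes $O(\ell^{3/4}\sqrt{|E|}\log\log|E|)$ steps.

## 5 Optimality

In this section $n$ is an upper bound on $|V|$, and vertices carry distinct names from $\{1,\dots,n\}$. The algorithm may know $n$ and $\delta$.

**Theorem 4.** There are absolute constants $c,\delta_0,n_0>0$ such that the following holds for $n\ge n_0$, $0<\delta\le\delta_0$ and $0<\varepsilon\le1/4$. Suppose that a randomized algorithm under Assumption 1 estimates $|E|$ within $\varepsilon|E|$, with probability at least $3/4$, on every input with $|V|\le n$ and $\delta(G)\ge\delta$. Then on some such input its expected number of queries is at least
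$$c\,\min\Big\{n,\ \frac1\varepsilon\sqrt{\frac n\delta}+\frac{\log n}\delta\Big\}.\tag{6}$$

Theorem 3 with $\varepsilon/2$, Remark 1 and Chebyshev's inequality give the matching upper bound.

**Corollary 1.** In this range, the worst-case expected query complexity of estimating (1) within $\varepsilon B|E|$ with probability $3/4$ has the order (6). An exactly unbiased estimator attains it.

## 6 Related Work

**Regeneration and splitting.** Supernode tours are due to Avrachenkov et al. (2016), and Avrachenkov et al. (2018) develop them further. Forming and enlarging a supernode by crawling is also an idea from that line of work. We add the stopping rule, the chaining and their analysis.

The proof of Theorem 1 applies to Ripple the standard argument that unnormalized particle weights are unbiased. See Knuth (1975), Del Moral (2004) and Bréhier et al. (2016). The variance bound in Theorem 3 uses the classical martingale decomposition through Poisson's equation, as in Kipnis and Varadhan (1986).

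**Estimating the size of a graph.** Collision estimators (Katzir et al., 2014; Bressan et al., 2018) pay about one mixing time for each of about $1/\|\pi\|_2\le\sqrt n$ samples. Such bounds can be smaller than ours on particular graphs with very skewed degrees, but not in the worst case. Kanade et al. (2017) ask whether the mixing time factor is necessary, and what full neighborhood queries can achieve. Ben-Hamou et al. (2018) answer the first question with (4). Discarding coincidences at short lags is a known device (Kurant et al., 2012). Alon et al. (2024) combine breadth-first search with walks to find paths in expanders.

**Lower bounds.** Our first hard family follows Bressan et al. (2018), who inflate a random expander so that it is slow to explore. For constant $\varepsilon$, the term $\sqrt{n/\delta}$ is in essence their bound, stated there for a different oracle. Related constructions appear in Ben-Hamou et al. (2018) and Chierichetti and Haddadan (2018). Theorem 4 adds the sharp dependence on $\varepsilon$ and the term $\delta^{-1}\log n$.

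## 7 Conclusions

The consistency theorem for Ripple strengthens to exact unbiasedness. With a first stratum grown by the walk and with chained tours, regeneration also attains the optimal query complexity for edge sums.

The chained estimator is sequential and stores the answers to its queries, whereas Theorem 2 retains parallel tours. The lower bound does not cover side information, such as a stratification computed from global knowledge of the graph. In particular, we claim no improvement for subgraph counting, where direct access to the input graph permits other methods (Bressan, 2021).

## References

- D. Aldous, J. Fill (2014). *Reversible Markov Chains and Random Walks on Graphs.* Monograph.
- N. Alon, A. Grønlund, S. F. Jørgensen, K. G. Larsen (2024). Sublinear time shortest path in expander graphs. MFCS.
- K. Avrachenkov, B. Ribeiro, J. K. Sreedharan (2016). Inference in OSNs via lightweight partial crawls. SIGMETRICS. See also arXiv:1510.05407.
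- K. Avrachenkov, V. S. Borkar, A. Kadavankandy, J. K. Sreedharan (2018). Revisiting random walk based sampling in networks. *Computational Social Networks* 5.
- A. Ben-Hamou, R. I. Oliveira, Y. Peres (2018). Estimating graph parameters with random walks. arXiv:1709.00869.
- C.-E. Bréhier, M. Gazeau, L. Goudenège, T. Lelièvre, M. Rousset (2016). Unbiasedness of some generalized adaptive multilevel splitting algorithms. arXiv:1505.02674.
- M. Bressan (2021). Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102.
- M. Bressan, E. Peserico, L. Pretto (2018). On approximating the stationary distribution of time-reversible Markov chains. arXiv:1801.00196.
- F. Chierichetti, S. Haddadan (2018). On the complexity of sampling vertices uniformly from a graph. arXiv:1710.08815.
- P. Del Moral (2004). *Feynman–Kac Formulae.* Springer.
- J. Friedman (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195.
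- V. Kanade, F. Mallmann-Trenn, V. Verdugo (2017). How large is your graph? arXiv:1702.03959.
- L. Katzir, E. Liberty, O. Somekh, I. A. Cosma (2014). Estimating sizes of social networks via biased sampling. *Internet Mathematics* 10.
- C. Kipnis, S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* 104.
- D. E. Knuth (1975). Estimating the efficiency of backtrack programs. *Mathematics of Computation* 29.
- M. Kurant, C. T. Butts, A. Markopoulou (2012). Graph size estimation. arXiv:1210.0460.
- C. H. C. Teixeira, M. Kakodkar, V. Dias, W. Meira Jr., B. Ribeiro (2020). Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. arXiv:2012.03879.

## Appendix A Proofs for Section 2

Norms and inner products of functions on $V$ are those of $L^2(\pi)$. On mean-zero functions, the spectrum of $P$ lies in $[0,1-\delta/2]$. Hence
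$$|\langle\alpha,P^t\beta\rangle-\pi(\alpha)\pi(\beta)|\le(1-\delta/2)^t\|\alpha\|\,\|\beta\|.\tag{7}$$

*Proof of Remark 1.* Apply (7) to point indicators and use $\min\pi\ge n^{-2}$. This gives $|P^t(x,y)/\pi(y)-1|\le n^2e^{-\delta t/2}$, and the first claim follows.

For the second, let $\varphi$ be a mean-zero eigenfunction of $P$ with eigenvalue $1-\delta(G)/2$. By (3), $\|P^\ell\varphi\|_\infty\le\frac12\|\varphi\|_\infty$. Thus $1-\ell\delta(G)/2\le(1-\delta(G)/2)^\ell\le\frac12$. ∎

*Proof of Lemma 1.* (a) Let $g(v,x)$ be the expected number of visits to $x$ from $v$. Reversibility gives $\deg(v)g(v,x)=\deg(x)g(x,v)$, so
$$\sum_vb(v)g(v,x)=\deg(x)\sum_vg(x,v)\frac{b(v)}{\deg(v)}.$$
The last sum is the probability that the walk from $x$ reaches $\zeta$, which is $1$. Each visit to $x$ is followed by a uniform edge out of $x$.

(b) Let $H=\min\{i\ge0:X_i\in S\}$. Reversing time gives
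$$\mathbb P_\pi(X_0\in S,\ \tau_1>i,\ X_i=v)=\pi(v)\,\mathbb P_v(H=i).$$
Summing over $i$ shows that the walk from $\pi(\cdot\mid S)$ visits $v$ before time $\tau_1$ an expected $\pi(v)/\pi(S)$ times. The Markov property gives the identity for $K=1$. Taking $\psi(u,v)=\mathbf 1\{v=y\}$ with $y\in S$ identifies the law of $X_{\tau_1}$. The strong Markov property extends both claims to all $K$. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Theorem 1

Tour lengths have geometric tails, uniformly over the finitely many starting points. By Minkowski's inequality, the average tour length in $\mathcal T_q$ has bounded $L^p$ norm conditionally on the earlier strata. Induction in (5) then bounds every $\|D_r\|_p$ by a constant that does not depend on the tour counts. In particular, all expectations below are finite.

*Proof (Unbiasedness).* For any tour functional $A$ bounded by a multiple of the tour length,
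$$\mathbb E\Big[\frac{D_r}{m_r}\sum_{X\in\mathcal T_r}A(X)\ \Big|\ \text{earlier strata}\Big]=\sum_{v\in I_r}W(v)\,\mathbb E_vA.\tag{8}$$
This also holds when $D_r=0$. The right side is linear in $W$.

We claim that $\mathbb EW(v)=b(v)$ for all $v\notin I_1$. On $I_2$ this holds by definition. Let $u\in I_r$ and assume the claim for the earlier strata. By (8) and Lemma 1(a), the $q$-th summand of $W(u)$ has mean equal to the degree of $u$ in $G_q$. That degree is the number of neighbors of $u$ in $I_q$. Summing over $q$ proves the claim.

Now take $A=F$ in (8). The edges of $G_r$ that avoid $\zeta_r$ are exactly those of $J_r$, and Lemma 1(a) counts each of them once in each direction. So stratum $r$ contributes $\mu(J_r)$ in expectation, which proves (a).

With uniform reservoirs, each summand of (5) is replaced by one with the same total mass on $I_r$. Its conditional mean, given the tours from which the reservoir is drawn, is the original summand. The same induction therefore applies. ∎

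*Proof (Variance and Convergence).* Put
$$Z_r=\frac{D_r}{m_r}\sum_{X\in\mathcal T_r}\Gamma(X)-\sum_{v\in I_r}W(v)h(v).$$
By (8), these are martingale differences. By (5) and the definition of $\Gamma$,
$$\sum_rZ_r=\hat\mu_{\rm Ripple}-\mu(J_1)-\sum_{v\notin I_1}e(v)h(v).$$
Taking means and using (a) shows that the right side equals $\hat\mu_{\rm Ripple}-\mu$.

Given the earlier strata, $Z_r$ is $D_r$ times a centered average of $m_r$ i.i.d. copies of $\Gamma$. Orthogonality gives (b). The Marcinkiewicz–Zygmund inequality bounds the conditional $p$-th absolute moment of $Z_r$ by $CD_r^pm_r^{-p/2}$, which gives the rate in (c). Almost sure convergence follows from the case $p=4$ and the Borel–Cantelli lemma. ∎

### B.2 Proof of Proposition 1

Join the seed $o$ to a vertex $z$ by one edge and by $k\ge26$ internally disjoint paths $o,x_i,y_i,y_i',z$. Then $|E|=4k+1$.

For $v$ on path $i$, the quantity $(\varphi(v)-\varphi(o))^2$ is at most four times that path's contribution to $\mathcal D(\varphi)$. Charge each path with the degrees of its three interior vertices and one unit of $d(z)$. Charge the last unit of $d(z)$ to the edge $oz$. This gives $\sum_vd(v)(\varphi(v)-\varphi(o))^2\le28\mathcal D(\varphi)$, so $\delta(G)\ge1/28$.

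Here $I_1=\{o\}$ and $I_2=\{z,x_1,\dots,x_k\}$. If $m_2\le k/4$, then with probability at least $3/4$ no tour of stratum 2 starts at $z$. Condition on this event. A tour from $x_i$ has mean reward $1$ and visits $I_3$ once on average. A tour in stratum 3 has mean reward $1/2$.

Hence the nonnegative variable $\hat\mu_{\rm Ripple}-(k+1)$ has conditional mean $\frac32(k+1)$. By Markov's inequality, the conditional probability that $\hat\mu_{\rm Ripple}\ge0.9|E|$ is at most $1.5(k+1)/(2.6k-0.1)\le0.6$. The estimate therefore fails with probability at least $0.3$. ∎

## Appendix C Proofs for Section 4

For the analysis, let the growth continue after $\sigma$, and let $\mathcal F_j$ be its history up to time $j$.

### C.1 Proof of Lemma 2

There are $K$ late returns $j\le\sigma$. For each of them, $i=j-\ell$ satisfies $i<\sigma$ and $S_i\subseteq S$. Therefore
$$\frac K{\pi(S)}\le\sum_{i\ge0}\mathbf 1\{\sigma>i\}\,\frac{\mathbf 1\{Y_{i+\ell}\in S_i\}}{\pi(S_i)}.$$
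Condition the $i$-th term on $\mathcal F_i$. By (3), its mean is at most $\frac32\mathbb P(\sigma>i)$. Summing over $i$ proves the lemma. ∎

The next lemma shows that growth stops soon after the set becomes large.

**Lemma 3.** Let $t\ge0$ and $T\ge1$ be integers. On the event $\pi(S_t)\ge2K/T$,
$$\mathbb P(\sigma\le t+\ell+T\mid\mathcal F_t)\ge1/4.$$

*Proof.* Every visit to $S_t$ at the times $t+\ell,\dots,t+\ell+T-1$ is a late return. For a stationary walk, the number of visits to $S_t$ in $T$ consecutive positions has mean $M=T\pi(S_t)\ge2K$. By (7), its variance is at most $4M/\delta$. It is thus below $K$ with probability at most $16/(\delta M)\le1/2$. By (3), the conditional law of the actual block is at least one half of the stationary law. ∎

### C.2 Proof of Theorem 2

*Proof (Mean and Variance).* Fix $S\ne V$. The contracted graph is connected, so Theorem 1 gives conditional mean $\mu$. It remains to bound the conditional variance.

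Let $H$ be the hitting time of $S$ by the simple walk, and let $g(x)=\mathbb E_xH$. We have $H^2\le2\sum_{i<H}(H-i)$. The Markov property and Lemma 1(a) then give
$$\sum_vb(v)\,\mathbb E_vH^2\le2\sum_xd(x)g(x)=2\operatorname{vol}(V)\pi(g).$$
Since $g=0$ on $S$ and $(I-P_0)g=1$ off $S$, we have $\mathcal D(g)=\operatorname{vol}(V)\pi(g)$. The minimum in (2) is attained at $a=\pi(g)$, so also $\mathcal D(g)\ge\delta\operatorname{vol}(S)\pi(g)^2$. Hence $\pi(g)\le\operatorname{vol}(V)/(\delta\operatorname{vol}(S))$.

As $|F|\le BH/2$, the conditional variance is at most
$$\frac{d(\zeta)B^2}{4m_2}\sum_vb(v)\,\mathbb E_vH^2\le\frac{2B^2|E|^2}{\delta K}\le\varepsilon^2B^2|E|^2.\qquad∎$$

*Proof (Steps).* Let $T=\lceil\max\{\ell,\,2K,\,2\sqrt{K|E|/d_{\min}}\}\rceil$. Boosted growth has $|S_T|\ge\min\{T,n\}$, so
$$\pi(S_T)\ge\min\{1,\ Td_{\min}/(2|E|)\}\ge2K/T.$$
Applying Lemma 3 at the times $T,3T,5T,\dots$ gives $\mathbb E\sigma\le9T$.

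By Lemma 1(a), a tour has mean length $\operatorname{vol}(V\setminus S)/d(\zeta)$. By (2) with $\varphi=\mathbf 1_S$, this is at most $1/(\delta\pi(S))$. Allowing for the rounding in $m_2$, the tours have total conditional mean length at most
$$\frac K{\pi(S)}+\frac1{\delta\pi(S)}\le\frac{2K}{\pi(S)}.$$
By Lemma 2, the expectation of this bound is $O(T)$. Each step causes at most two queries. ∎

### C.3 Proof of Theorem 3

*Proof (Mean and Variance).* Fix $S$, and write $p=\pi(S)$ and $\tau=\tau_K$. For the lazy walk,
$$a:=\mathbb E_\pi f(X_0,X_1)=\mu/\operatorname{vol}(V).$$
Lemma 1(b) gives $\mathbb E[\hat\mu\mid S]=\mu$. It remains to bound the conditional variance.

Let $\psi(u,v)=f(u,v)-(a/p)\mathbf 1_S(u)$, which has stationary mean zero. Exactly $K$ of the times $i<\tau$ have $X_i\in S$, so
$$\hat\mu-\mu=\frac{\operatorname{vol}(S)}K\sum_{i<\tau}\psi(X_i,X_{i+1}).\tag{9}$$
Laziness gives $\mathbb E_\pi f^2\le B^2/2$ and $|a|\le B/2$. Hence $\kappa^2:=\mathbb E_\pi\psi^2\le3B^2/(2p)$.

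Put $g(u)=\sum_vP(u,v)\psi(u,v)$, and let $\varphi$ be the mean-zero solution of $(I-P)\varphi=g$. Then $\|g\|\le\kappa$ and $\|\varphi\|\le2\kappa/\delta$, and
$$\mathbb E_\pi(\varphi(X_1)-\varphi(X_0))^2=2\langle\varphi,g\rangle\le4\kappa^2/\delta .$$
Define $\Delta(u,v)=\psi(u,v)+\varphi(v)-\varphi(u)$. It satisfies $\sum_vP(u,v)\Delta(u,v)=0$ for every $u$, and $\mathbb E_\pi\Delta^2\le9\kappa^2/\delta$. The sum in (9) equals
$$\sum_{i<\tau}\Delta(X_i,X_{i+1})+\varphi(X_0)-\varphi(X_\tau).$$

The first term is a martingale with bounded increments, stopped at an integrable time. By Lemma 1(b), its second moment is $(K/p)\,\mathbb E_\pi\Delta^2$. Both $X_0$ and $X_\tau$ have law $\pi(\cdot\mid S)$, so each of the other two terms has $L^2$ norm at most $\|\varphi\|/\sqrt p$. Since $K\ge16/\delta$, the whole expression has $L^2$ norm at most
$$\frac\kappa{\sqrt p}\Big(3\sqrt{\frac K\delta}+\frac4\delta\Big)\le4\kappa\sqrt{\frac K{\delta p}}.$$
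Substituting in (9),
$$\operatorname{Var}(\hat\mu\mid S)\le\frac{16\operatorname{vol}(V)^2\,p\kappa^2}{\delta K}\le\frac{96B^2|E|^2}{\delta K}\le\varepsilon^2B^2|E|^2.\qquad∎$$

The query bound needs two facts about the set visited by the lazy walk. Let
$$Q(T)=\mathbb E_\pi|\{X_0,\dots,X_{T-1}\}|.$$

**Lemma 4.** For any starting law, stopping time $\tau$ and integer $T\ge1$,
$$\mathbb E|\{X_0,\dots,X_\tau\}|\le(1+\mathbb E\tau/T)\big(\ell+\tfrac32Q(T)\big).$$

*Proof.* Divide time into blocks $[jT,(j+1)T)$. Block $j$ is reached exactly when $\tau\ge jT$, an event determined by time $jT$. The first $\ell$ positions of the block contribute at most $\ell$ vertices. By (3), the others contribute at most $\frac32Q(T)$ in conditional expectation. Finally, $\sum_{j\ge0}\mathbb P(\tau\ge jT)\le1+\mathbb E\tau/T$. ∎

**Lemma 5.** For a stationary walk and $U\subseteq V$, the variable $Z=|U\cap\{X_0,\dots,X_{T-1}\}|$ satisfies
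$$\mathbb EZ^2\le2(\mathbb EZ)^2+(4/\delta)\,\mathbb EZ.$$

*Proof.* Let $A_i$ be the event that $X_i\in U$ and $i$ is the first visit to $X_i$. Let $A'_j$ be the event that $X_j\in U$ and $j$ is the last visit to $X_j$ before time $T$. Then $Z=\sum_i\mathbf 1_{A_i}=\sum_j\mathbf 1_{A'_j}$. Of any two visited vertices, one has its first visit no later than the last visit of the other. Hence
$$Z^2\le2\sum_{i\le j}\mathbf 1_{A_i}\mathbf 1_{A'_j}.$$

Let $\alpha_i(v)=\mathbf 1_U(v)\,\mathbb P_v(X_1,\dots,X_i\ne v)$. Reversibility and the Markov property give $\mathbb P(A_i)=\pi(\alpha_i)$ and, for $i\le j$,
$$\mathbb P(A_i\cap A'_j)=\langle\alpha_i,P^{j-i}\alpha_{T-1-j}\rangle .$$
Since $0\le\alpha_i\le1$, we have $\|\alpha_i\|^2\le\pi(\alpha_i)$. By (7), the last probability is therefore at most
$$\pi(\alpha_i)\pi(\alpha_{T-1-j})+\tfrac12(1-\delta/2)^{j-i}\big(\pi(\alpha_i)+\pi(\alpha_{T-1-j})\big).$$
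The sum of these bounds over $i\le j$ is at most $(\mathbb EZ)^2+(2/\delta)\mathbb EZ$. ∎

*Proof (Queries).* The number of queries never exceeds $n$. Put $s=4\sqrt{nK}$. We may assume $s<n$, and then $s>16K$.

Since $Q(T)\to n$, there is a least integer $T\ge\ell$ with $Q(T)\ge s$. The bounds $Q(\ell)\le\ell$ and $Q(T)\le Q(T-1)+1$ show that
$$Q(T)\le\max\{\ell,\ s+1\}.\tag{10}$$

Let $U=\{v:\pi(v)\ge s/(2nT)\}$. A stationary block of $T$ positions visits $v$ with probability at most $T\pi(v)$. So the vertices outside $U$ contribute at most $s/2$ to $Q(T)$, and the variable $Z$ of Lemma 5 has $\mathbb EZ\ge s/2\ge4/\delta$.

Lemma 5 now gives $\mathbb EZ^2\le3(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge s/4$ with probability at least $1/12$. On that event, the visited set has $\pi$-mass at least $s^2/(8nT)=2K/T$.

By (3), it follows that for every $t$,
$$\mathbb P\big(\pi(S_{t+\ell+T})\ge2K/T\mid\mathcal F_t\big)\ge1/24.$$
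Together with Lemma 3 and $\ell\le T$, this gives $\mathbb P(\sigma\le t+4T\mid\mathcal F_t)\ge1/96$. Hence $\mathbb E\sigma\le384T$. By Lemmas 1(b) and 2,
$$\mathbb E\tau_K=\mathbb E[K/\pi(S)]\le576T.$$

Apply Lemma 4 to the growth walk and, conditionally on $S$, to the estimation walk. The expected number of queries is at most $962\big(\ell+\frac32Q(T)\big)$. By (10), this is $O(\ell+\sqrt{nK})$, as claimed. ∎

## Appendix D Proofs for Section 5

Let $q^*$ be the algorithm's largest expected number of queries over admissible inputs. Halt it if it attempts more than $q=\lfloor100q^*\rfloor$ queries. It still succeeds with probability at least $0.74$ on every admissible input.

Consider two random inputs, each admissible with probability at least $0.99$. Suppose their edge counts are fixed numbers $M,M'$ with $(1+\varepsilon)M<(1-\varepsilon)M'$. The algorithm succeeds on each with probability at least $0.73$, and no output is correct for both. Its transcripts, including its random choices, must therefore satisfy
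$$d_{\rm TV}\ge0.46.\tag{11}$$

We use the following case of the theorem of Friedman (2008). Let $\theta_1,\theta_2$ be independent uniform permutations of $\{1,\dots,k\}$. With probability tending to $1$, the $4$-regular multigraph with edges $\{i,\theta_a(i)\}$ has second adjacency eigenvalue at most $2\sqrt3+0.01<3.5$. So there is $k_0\ge10^4$ such that for all $k\ge k_0$, with probability at least $0.99$,
$$\sum_{a,i}(x_i-x_{\theta_a(i)})^2\ge\tfrac12\sum_i(x_i-\bar x)^2\qquad\text{for all }x\in\mathbb R^k,\tag{12}$$
where $\bar x$ is the average of the coordinates. Set $\delta_0=1/4800$, $n_0=64k_0$ and
$$w=\lfloor\min\{1/(300\delta),\ n/(4k_0)\}\rfloor\ge16.$$

### D.1 The Square-Root Term

**Lemma 6.** $q=\Omega(\min\{n,\sqrt{nw}/\varepsilon\})$.

*Proof (Construction).* Take $k$ stars with $w$ leaves each. In every star, designate four leaves as ports $\mathrm{out}_1,\mathrm{out}_2,\mathrm{in}_1,\mathrm{in}_2$. Join port $\mathrm{out}_a$ of star $i$ to port $\mathrm{in}_a$ of star $\theta_a(i)$. The graph is simple and has $k(w+2)$ edges. Name its vertices by a uniform injection into $\{1,\dots,n\}$, and let the seed be the center of star $1$.

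We compare $k=\lfloor n/(2w+2)\rfloor\ge k_0$ stars with $k'=k+\lceil3\varepsilon k\rceil\le2k$ stars. Both graphs have at most $n$ vertices, and $(1+\varepsilon)k<(1-\varepsilon)k'$.

*Gap.* Assume (12), and let $x_i$ be the value of $\varphi$ at the center of star $i$. The three-edge walks between centers through the ports are edge-disjoint. So the left side of (12) is at most $3\mathcal D(\varphi)$, and $\sum_i(x_i-\bar x)^2\le6\mathcal D(\varphi)$. Leaves have degree at most $2$, and each star has volume $2w+4$. Hence
$$\sum_vd(v)(\varphi(v)-\bar x)^2\le4\mathcal D(\varphi)+12(2w+4)\mathcal D(\varphi)\le300w\,\mathcal D(\varphi).$$
The graph is thus connected with gap at least $\delta$. The same holds for $k'$, so (11) applies.

*A stronger oracle.* A star is *open* once the name of its center and the set of names of its leaves have been revealed. Initially the seed's star is open. Call a query to a port that has not been revealed as a port a *discovery*. At a discovery, reveal the port's type and its partner port, and open the partner's star. Indices of stars are never revealed.

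This oracle answers all the original queries, so (11) holds for its transcripts. Given a transcript, the unrevealed ports of an open star are uniformly placed among the leaves that have been neither queried nor revealed as ports. This placement is independent of the permutations.

*Discoveries are rare.* If fewer than $w/2$ leaves of a star have been queried, the next query there is a discovery with probability at most $4/(w/2-4)\le16/w$. At most $2q/w$ stars receive $w/2$ or more queries, and each has four ports. The expected number of discoveries is therefore at most $24q/w$.

*Discoveries carry little information.* Let $t=\lfloor\min\{k,\sqrt k/\varepsilon\}/100\rfloor\ge1$, and cut the transcript after the $t$-th discovery. Consider a discovery that concerns $\theta_a$, made when $u\le t$ stars are open and $j<u$ values of $\theta_a$ have been revealed. Under the two inputs, the partner's star is already open with probabilities
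$$p=\frac{u-j}{k-j},\qquad p'=\frac{u-j}{k'-j}.$$
If that star is open, it is uniform among the $u-j$ eligible open stars. If it is new, its names are uniform among the unused names. So this Bernoulli choice is the only conditional law that differs between the inputs.

We have $p'\le p\le t/k\le1/2$ and $p-p'\le2p'(k'-k)/k$. The Kullback–Leibler divergence of one choice is therefore at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{8t(k'-k)^2}{k^3}.$$
By the chain rule, the cut transcripts have divergence at most $8t^2(k'-k)^2/k^3\le8(0.04)^2$. By Pinsker's inequality, their total variation distance is at most $0.08$.

The cut takes place with probability at most $24q/(wt)$. So (11) gives $0.46\le0.08+24q/(wt)$, and $q=\Omega(wt)$. Since $wk=\Theta(n)$, the lemma follows. ∎

### D.2 The Logarithmic Term

**Lemma 7.** $q=\Omega(\min\{n,\ w\log w\})$.

*Proof (Construction).* Let $L=\lfloor\min\{\log_2w,\ n/w-5\}\rfloor\ge1$. Level $j$ is a complete bipartite graph between $2^j$ *hubs* and $w$ *leaves*. In each level $j$, choose a leaf $x_j$ uniformly and independently. Join $x_j$ to all hubs of level $j+1$, if that level is present. The names are fixed, and the seed is a hub of level $1$.

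We compare the graphs with $L$ and $L+1$ levels. The larger has at most $(L+1)w+2^{L+2}\le(L+5)w\le n$ vertices. It has more than twice as many edges as the smaller.

*Gap.* Let $a_j$ be the average of $\varphi$ over the hubs of level $j$, and let $a_*$ be this average in the last level. The edges inside level $j$ contribute
$$\mathcal D_j=w\sum_{\text{hubs }y}(\varphi(y)-a_j)^2+2^j\sum_{\text{leaves }x}(\varphi(x)-a_j)^2$$
to $\mathcal D(\varphi)$. The edges from $x_j$ to the next level contribute $\mathcal D'_j\ge2^{j+1}(\varphi(x_j)-a_{j+1})^2$. Therefore
$$\sum_j2^j(a_j-a_{j+1})^2\le\sum_j(2\mathcal D_j+\mathcal D'_j)\le2\mathcal D(\varphi).$$
Moreover,
$$2^{j/2}|a_j-a_*|\le\sum_{i\ge j}2^{-(i-j)/2}\,2^{i/2}|a_i-a_{i+1}|.$$
Young's convolution inequality, with $(1-2^{-1/2})^{-2}<12$, gives $\sum_j2^j(a_j-a_*)^2\le24\mathcal D(\varphi)$.

The degree of a vertex is at most three times its degree inside its level. In particular, level $j$ has volume at most $6\cdot2^jw$. Hence
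$$\sum_vd(v)(\varphi(v)-a_*)^2\le6\sum_j\mathcal D_j+12w\sum_j2^j(a_j-a_*)^2\le300w\,\mathcal D(\varphi).$$
Both graphs are admissible, and (11) applies.

*Search cost.* Use the same $x_j$ and the same random choices of the algorithm on both graphs. The transcripts agree unless $x_L$ is queried, and this requires first querying $x_1,\dots,x_{L-1}$.

In the larger graph, let $U_j$ be the number of distinct leaves of level $j$ queried up to and including $x_j$. Set $U_j=\infty$ if $x_j$ is never queried. Until $x_j$ is queried, the answers do not depend on which unqueried leaf it is. Thus $\mathbb P(U_j\le y)\le y/w$.

If $x_L$ is queried, then $\sum_{j\le L}U_j\le q$, so at least $L/2$ of the $U_j$ are at most $2q/L$. The expected number of such indices is at most $2q/w$. By Markov's inequality and (11), $0.46\le4q/(Lw)$. Hence $q=\Omega(Lw)$. ∎

### D.3 Proof of Theorem 4

If $1/(300\delta)\ge n/(4k_0)$, then $w=\Theta(n)$, and Lemma 6 gives $q=\Omega(n)$.

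Otherwise $w=\Theta(1/\delta)$. If $w\ge\sqrt n$, then $\log w\ge\frac12\log n$, and Lemmas 6 and 7 together give the order (6). If $w<\sqrt n$, then $w\log n=O(\sqrt{nw})$, and Lemma 6 alone gives it. Since $q^*\ge q/100$, the theorem follows. ∎
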